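# Maximum Rank Aggregation under the Mallows Model: Exact and Nearly Exact Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *maximum rank aggregation* (or *center*) problem asks for a ranking of $n$ candidates that minimizes the largest Kendall-tau distance to $s$ input rankings. For inputs drawn from a Mallows model, Alvin and Chakraborty (FSTTCS'23) gave a $(1+\varepsilon)$-approximation, provided $s$ exceeds a threshold depending on $\varepsilon$ and the dispersion parameter.

This paper removes the threshold and replaces the factor $1+\varepsilon$ by exact or nearly exact guarantees. The results hold for every fixed dispersion parameter, with probability $1-o(1)$ as $n\to\infty$. If $s$ is at most a small constant multiple of $\log n$, we find an optimal center in time $n^{1+o(1)}$. For every $s$, we find in polynomial time a ranking within an additive $\tilde O(\log^3 n)$ of the optimum, and hence a $(1+\tilde O(1/n))$-approximation. For every $s$, we also find an optimal center in quasi-polynomial time. On worst-case inputs, even additive error $n^{0.99}$ is NP-hard to achieve.

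**Keywords and phrases** Rank Aggregation, Center Problem, Mallows Model, Exact Algorithms, Average-Case Analysis

## 1 Introduction

When several voters rank the same candidates, one often needs a single ranking that stands for all of them. Two objectives are standard. A *median* minimizes the total distance to the input rankings. A *center* minimizes the largest distance, and so protects the voter who is served worst. We measure distance by the Kendall-tau metric, the number of pairs that two rankings order differently.

Finding a center, also called *maximum rank aggregation*, is NP-hard for four rankings [5, 9], and even for three [15]. Returning any input gives a 2-approximation. To go further, it is natural to study inputs that are noisy copies of one hidden ranking. The classical model of this kind is the Mallows model $M(\pi,\phi)$ [16], in which the probability of a ranking decays by a factor $\phi$ with each unit of distance from $\pi$.

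Alvin and Chakraborty [2, Theorem 1] proved the following for this model. Given at least $\frac{50}{(1-\phi)^2}\big(\log\frac{9}{\varepsilon\phi}+\log\frac1{1-\phi}\big)$ samples, a $(1+\varepsilon)$-approximate center can be found in polynomial time with probability at least $2/3$. They asked whether so many samples are needed. The optimum is linear in the number $n$ of candidates, so their guarantee permits an error of order $\varepsilon n$. For the median, in contrast, Braverman and Mossel [6] find an exact optimum. We ask how close to exactness one can come for the center.

### 1.1 Our Contribution

Throughout the paper, put
$$K=\lceil \log n\,(\log\log n)^3\rceil .$$

▶ **Theorem 1.** *Fix $\phi\in(0,1)$. Let $S$ consist of $s\ge1$ independent samples from $M(\pi,\phi)$, where $\pi$ ranks $n$ candidates. There are a constant $c_\phi>0$ and deterministic algorithms, which receive only $S$, that achieve the following with probability $1-o(1)$ as $n\to\infty$, uniformly in $s$ and $\pi$.*

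- *(a) If $s\le c_\phi\log n$, an optimal center is found in time $n^{1+o(1)}$.*
- *(b) For every $s$, a ranking whose objective value is at most $\mathsf{OPT}(S)+O(\min\{s,K\}\log^2 n)$ is found in time polynomial in $n$ and $s$. If $s\le \exp(n^{2/3})$, the time is $s\cdot n^{1+o(1)}$.*
- *(c) For every $s$, an optimal center is found in time $s^{O(1)}+n^{O(K)}$.*

Part (b) gives approximation factor $1+O(K\log^2 n/n)$ for any number of samples. Thus, for fixed $\phi$, no sample threshold is needed. For a constant number of samples, part (a) replaces the $(1+\varepsilon)$-approximation in time $O(n^3\log n)$ of [2] by an exact solution in almost linear time. Unless P = NP, no polynomial-time algorithm attains the accuracy of (a) or (b) on all inputs (Remark 16). In particular, a worst-case approximation scheme would not give these guarantees.

Part (c) is polynomial in the input size when $s\ge n^{K}$. For $c_\phi\log n<s<n^K$, our exact algorithm is only guaranteed to run in quasi-polynomial time. We do not treat the streaming and outlier extensions of [2].

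The algorithm of [2] estimates $\pi$ and uses the estimate as the center. Higher accuracy requires adapting to the fluctuations of the individual samples. Our proof has three parts.

The first part is deterministic. If every input reverses few pairs across each prefix of a reference ranking, then so does every optimal center. All such rankings are paths in one small graph. We optimize over distributions of paths and round the solution by repeated halving.

The second part treats few samples. Here a median contains many small blocks whose order can be changed at no cost in total distance. These blocks transfer distance from one sample to another, until only a parity obstruction remains. This yields an exact formula for the optimum (Theorem 9).

The third part treats many samples. For $s\le\exp(n^{2/3})$, we show that it suffices to solve the problem on at most $K$ samples, namely those farthest from $\pi$ (Theorem 12). Larger inputs are so long that a search near $\pi$ takes polynomial time.

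### 1.2 Related Works

The closest work is [2], whose guarantee is the best we know of in the literature for the center under the Mallows model. Worst-case aspects of the center and its variants are studied in [3, 5, 14, 15]. Worst-case coresets that preserve the optimal value approximately are studied in [7]. The median has a PTAS [13].

We use several earlier ideas. Braverman and Mossel [6] show that a Mallows median is pointwise close to $\pi$ and then apply dynamic programming. The splitting operation of Lemma 7 appears in their argument. Representing orderings as paths through small cuts follows Fomin and Pilipczuk [10]. Our rounding adapts the halving method that Alon and Graur [1] use for necklace splitting. Block decompositions of Mallows permutations are used, for example, by Basu and Bhatnagar [4].

## 2 Preliminaries

We write $a\prec_\sigma b$ if the ranking $\sigma$ places $a$ before $b$. The set of the first $t$ candidates of $\sigma$ is the *prefix* $\sigma[t]$. The Kendall-tau distance is denoted by $d$, and can be computed in time $O(n\log n)$. Collections of rankings are indexed lists, so repetitions are allowed.

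Logarithms are natural unless a base is shown. Hidden constants depend only on $\phi$, and $n$ is sufficiently large. *With high probability* means with probability $1-o(1)$, uniformly in $s$ and $\pi$.

**Center and median**

For a list $S=(\pi_1,\dots,\pi_s)$, define
$$\mathtt{Obj}(S,\sigma)=\max_i d(\sigma,\pi_i),\qquad \mathsf{OPT}(S)=\min_\sigma\mathtt{Obj}(S,\sigma),\qquad \mathsf{MED}(S)=\min_\sigma\sum_i d(\sigma,\pi_i).$$
The minimizers are the *optimal centers* and the *medians*, respectively. The *first median* is the lexicographically smallest one, according to the names that the candidates have in the input.

**Cuts and width**

▶ **Definition 2** (Width). *For a set $A$ of candidates, let $\mathrm{cut}_\tau(A)$ be the number of pairs $a\in A$, $b\notin A$ with $b\prec_\tau a$. The* width *of $\tau$ relative to a ranking $\rho$ is $\max_t\mathrm{cut}_\tau(\rho[t])$. The width of a list is the largest width of a member.*

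The value $\mathrm{cut}_\tau(A)$ equals the sum of the $\tau$-ranks of $A$ minus $\binom{|A|+1}{2}$. Hence widths can be computed in linear time.

**Mallows model**

▶ **Definition 3** (Mallows model). *For $q\in(0,1)$, the distribution $M(\pi,q)$ gives each ranking $X$ probability proportional to $q^{d(\pi,X)}$. We write $\Pr_q$ for this distribution and put $D=D(X)=d(\pi,X)$.*

In probabilistic arguments we number the candidates $1,\dots,n$ in the order of $\pi$. The algorithms do not know this numbering. A ranking $X$ *inverts* a pair $a<b$ if $b\prec_X a$. We collect some elementary properties of the model.

▶ **Lemma 4.** *Let $X\sim M(\pi,q)$ with $\phi\le q\le\sqrt\phi$.*

- *(i) The variables $Z_b=|\{a<b: b\prec_X a\}|$ are independent, determine $X$, and sum to $D$. For $0\le j<b$, we have $\Pr_q[Z_b=j]=q^j/(1+q+\dots+q^{b-1})\ge(1-q)q^j$. Also, $\Pr_q[Z_b\ge j]\le q^j$ for all $j\ge 0$.*
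- *(ii) The restrictions of $X$ to disjoint intervals of candidates are independent Mallows rankings with parameter $q$. Up to translating the candidates, the joint law of $D$ and the restriction to an interval $I$ depends only on $|I|$.*
- *(iii) Each pair is inverted with probability at most $q/(1+q)$.*
- *(iv) For each set $A$, we have $\Pr_q[\mathrm{cut}_X(A)\ge y]=O(q^{\,y/2-\mathrm{cut}_\pi(A)})$. Moreover, $\mathrm{cut}_\pi(X[t])$ and $\mathrm{cut}_X(\pi[t])$ have the same law.*

**Proof.** Part (i) is the Repeated Insertion model [8]: candidate $b$ is inserted into the order of $1,\dots,b-1$ so that $Z_b$ of them follow it.

For (ii), condition on the set of positions occupied by each interval, and on the positions of all other candidates. This fixes the number of inversions that do not lie inside an interval. The remaining weight factors over the intervals, which proves the first claim. For one interval $I$, it also shows that the number of inversions not inside $I$ is independent of the restriction to $I$. The probability generating function of this number is that of $D$ divided by that of the number of inversions inside $I$. So it depends only on $|I|$.

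For (iii), exchanging the two candidates of a given inverted pair is an injective operation that lowers $D$ by at least one.

For (iv), first let $A=\pi[t]$. By the same factorization, the set of positions occupied by $A$ has probability proportional to $q^{\mathrm{cut}_X(A)}$, with normalizing constant at least one. The sets with cut $y$ correspond to distinct integer partitions of $y$: for each position in the set, record how many earlier positions are outside it. Therefore
$$\mathbb E_q\big[q^{-\mathrm{cut}_X(A)/2}\big]\le\prod_{j\ge1}(1-q^{j/2})^{-1}=O(1),$$
and Markov's inequality applies. A general set $A$ is a prefix of a ranking $\pi'$ with $d(\pi,\pi')=\mathrm{cut}_\pi(A)$. By the triangle inequality, probabilities under $M(\pi,q)$ are at most $q^{-d(\pi,\pi')}$ times those under $M(\pi',q)$. This gives the general bound. The last claim holds because a permutation and its inverse have equally many inversions. ◀

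▶ **Lemma 5.** *If $S$ consists of $s\le n$ samples from $M(\pi,\phi)$, then with high probability it has width $O(\log n)$ relative to $\pi_1$.*

**Proof.** By Lemma 4(iv) and a union bound, $\mathrm{cut}_\pi(\pi_1[t])=O(\log n)$ for all $t$ with high probability. Condition on such a $\pi_1$. Apply Lemma 4(iv) to each set $\pi_1[t]$ and each other sample, and take a union bound over these at most $n^2$ choices. ◀

## 3 Aggregating Rankings of Small Width

This section gives the deterministic subroutines. When $w=O(\log n)$ and $k\le K$, the time bound $\Gamma$ below is $n^{1+o(1)}$.

▶ **Theorem 6.** *Let $U$ be a list of $k$ rankings of width at most $w\ge2$ relative to a given ranking $\rho$. With $\Gamma=n\cdot2^{O(\sqrt w\log w)}(k\log n)^{O(1)}$, one can compute*

- *(a) the first median of $U$ in time $\Gamma$;*
- *(b) a ranking $\sigma$ with $\mathtt{Obj}(U,\sigma)\le\mathsf{OPT}(U)+kw\lceil\log_2n\rceil$ in time $\Gamma$;*
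- *(c) an optimal center of $U$ in time $\Gamma n^{2k}$.*

We first show that optimal solutions have small width, and then that rankings of small width have few possible prefixes. To *split* $\sigma$ at a set $A$ is to list $A$ first and its complement second, each in the order of $\sigma$. Denote the result by $\sigma^A$.

▶ **Lemma 7.** *For all $\sigma,\tau$ and $A$,*
$$d(\sigma^A,\tau)-d(\sigma,\tau)\le\min\{\mathrm{cut}_\tau(A),\ 2\,\mathrm{cut}_\tau(A)-\mathrm{cut}_\sigma(A)\}.$$
*Consequently, every optimal center and every median of $U$ has width at most $2w$ relative to $\rho$.*

**Proof.** Splitting reverses exactly the pairs counted by $\mathrm{cut}_\sigma(A)$. If $x$ of them are also counted by $\mathrm{cut}_\tau(A)$, the distance changes by $2x-\mathrm{cut}_\sigma(A)$. Both bounds follow because $x$ is at most either cut. If $\mathrm{cut}_\sigma(\rho[t])>2w$, then splitting at $\rho[t]$ strictly decreases the distance to every member of $U$. ◀

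▶ **Lemma 8.** *Suppose $\sigma$ has width at most $v$ relative to $\rho$.*

- *(i) If $\sigma$ and $\rho$ order two candidates differently, their $\rho$-ranks differ by at most $2v$.*
- *(ii) The set $\sigma[t]$ arises from $\rho[t]$ by removing at most $\sqrt v$ candidates and adding equally many. All of them have $\rho$-rank in $(t-2v,t+2v]$.*

**Proof.** Identify candidates with their $\rho$-ranks. Suppose $a<b$ and $b\prec_\sigma a$. Each $c\in(a,b]$ either precedes $a$ in $\sigma$, or follows $a$ and hence also $b$. In the first case, $(a,c)$ counts toward $\mathrm{cut}_\sigma(\rho[a])$. In the second, $(c,b)$ counts toward $\mathrm{cut}_\sigma(\rho[b-1])$. Thus $b-a\le2v$.

For (ii), every member of $\sigma[t]\setminus\rho[t]$ precedes every member of $\rho[t]\setminus\sigma[t]$ in $\sigma$. If these sets have size $h$, then $h^2\le v$. Part (i) locates their members. ◀

**Proof of Theorem 6.** Build a directed acyclic graph whose nodes in layer $t$ are the sets permitted by Lemma 8(ii) with $v=2w$. Each layer has $2^{O(\sqrt w\log w)}$ nodes. Add an arc $A\to A\cup\{a\}$ whenever $a\notin A$ and both sets are nodes. For $\tau\in U$, the *$\tau$-cost* of this arc is
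$$|\{b\notin A\cup\{a\}: b\prec_\tau a\}|.$$
There are $O(w)$ possible choices of $a$. By Lemma 8(i), only $O(w)$ candidates $b$ need to be inspected. So the graph can be built in time $\Gamma$.

A path from the empty set to the full set describes a ranking $\sigma$, and its $\tau$-cost is $d(\sigma,\tau)$. By Lemmas 7 and 8, all medians and optimal centers occur as paths. For (a), add the $k$ costs and take the lexicographically first shortest path. For (c), record at each node all attainable vectors of $k$ costs. There are at most $n^{2k}$ such vectors.

For (b), consider the linear program
$$\max\Big\{z:\ \lambda\ge0,\ \sum_{\tau\in U}\lambda_\tau=1,\ \sum_{\tau\in U}\lambda_\tau d(\sigma,\tau)\ge z\text{ for every path }\sigma\Big\}.$$
Its value is at most $\mathsf{OPT}(U)$. It has $k+1$ variables and coefficients of $O(\log n)$ bits, and a shortest-path computation is a separation oracle. With $(k\log n)^{O(1)}$ operations and oracle calls, the ellipsoid method finds an optimal dual solution supported on constraints returned by the oracle [11, Section 6.5]. Here this is a distribution on $g=(k\log n)^{O(1)}$ rankings $\sigma_1,\dots,\sigma_g$ whose expected distance to each $\tau\in U$ is at most $\mathsf{OPT}(U)$.

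To round it, maintain a partition of $\rho$ into intervals. Each interval is either *fixed*, with one chosen order, or *active*, with a distribution on the restrictions of $\sigma_1,\dots,\sigma_g$ to it. Concatenating the intervals in the order of $\rho$ gives a random ranking. Its expected distance to each $\tau$ is an affine function of the probabilities. Start with one active interval, carrying the distribution above, and repeat two steps.

1. Minimize the largest of the $k$ expected distances over the probabilities of the active intervals, and take a basic optimal solution. With $\ell$ active intervals, this program has $\ell+k$ constraints apart from nonnegativity. So at most $\ell+k$ variables are positive, and at most $k$ intervals use more than one ranking. Fix all other intervals, and all singletons.
2. Divide each remaining active interval into two halves. Each half inherits the distribution of its parent.

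Step 1 does not increase the largest expected distance. Each division in Step 2 has the same effect on the expectations as splitting the random ranking at a prefix of $\rho$. By Lemma 7, it increases each expectation by at most $w$. After at most $\lceil\log_2n\rceil$ rounds, any remaining active intervals are singletons, and the ranking is deterministic. The total increase is at most $kw\lceil\log_2n\rceil$.

There are at most $2k$ active intervals in any round. Each program therefore has size $(k\log n)^{O(1)}$ and can be written down in time $n(k\log n)^{O(1)}$. ◀

## 4 Finding an Exact Center from Few Samples

In this section we turn a median into an optimal center. View the members of $S$ as permutations of the candidate names. Let $m(S)$ be the smaller of the number of even members and the number of odd members.

▶ **Theorem 9.** *There is a constant $c_\phi>0$ with the following property. If $S$ consists of $s$ samples from $M(\pi,\phi)$, where $2\le s\le c_\phi\log n$, then with high probability*
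$$\mathsf{OPT}(S)=\left\lceil\frac{\mathsf{MED}(S)+m(S)}{s}\right\rceil$$
*and an optimal center can be computed from $S$ in time $n^{1+o(1)}$.*

The idea is that the distances from the first median to the samples differ by $O(n^{0.76})$, while at least $n^{0.8}$ local corrections of each kind are available.

The sets that are prefixes of all samples form a chain. Call the differences between consecutive sets of this chain *blocks*. By Lemma 7, each common prefix is also a prefix of every median, since otherwise splitting would strictly decrease all distances. Hence the first median $\sigma_0$ is the concatenation of the first medians of the blocks.

▶ **Definition 10** (Switches). *We define $y$-switches for two kinds of vectors $y$.*

- *Let $y\in\{1,-1\}^s$ have sum $0$ or $1$. A $y$-switch is a block $\{a,b\}$, with names in increasing order, that $\pi_i$ orders as $ab$ if $y_i=1$ and as $ba$ if $y_i=-1$.*
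- *Let $s=2h+1$, and let $y$ have $h$ entries $2$, $h$ entries $-2$, and one entry $0$. A $y$-switch is a block $\{a,b,c\}$, with names in increasing order, that $\pi_i$ orders as $abc$, $bca$ or $cab$ when $y_i$ is $2$, $-2$ or $0$, respectively.*

On a switch of the first kind, $\sigma_0$ uses $ab$. On a switch of the second kind, the orders $abc$, $bca$, $cab$ have pairwise distance two. Their total distances to the samples are $2h+2$, $2h+2$ and $4h$, and every other order has total distance at least $2h+3$. Since $h\ge1$, $\sigma_0$ uses $abc$.

To *flip* a switch is to replace $ab$ by $ba$, or $abc$ by $bca$. In both cases, flipping a $y$-switch adds $y$ to the vector of distances to the samples.

▶ **Lemma 11.** *For a suitable $c_\phi>0$ and $2\le s\le c_\phi\log n$, the following hold with high probability.*

- *(i) For every $y$ in Definition 10, there are at least $n^{0.8}$ $y$-switches.*
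- *(ii) For every $i$, we have $|d(\sigma_0,\pi_i)-\mathsf{MED}(S)/s|\le n^{0.76}$.*

**Proof.** Put
$$\kappa=\big((1-\phi)\phi^2\big)^3\prod_{j\ge1}(1-\phi^j),\qquad c_\phi=\frac1{6\log(1/\kappa)},\qquad H=\left\lceil\frac{3\log n}{\log(1/\phi)}\right\rceil .$$
Then $\kappa^s\ge n^{-1/6}$, and the number of vectors $y$ is at most $2^s+3^s\le n$. With high probability, all insertion variables $Z_b$ of all samples are less than $H$. By the insertion rule, $\{1,\dots,t\}$ is a prefix of a sample exactly when $Z_{t+j}\le j-1$ for all $j\ge1$.

Choose $\lfloor n/(H+3)\rfloor$ consecutive disjoint stretches of candidates of the form $(t,t+H+3]$. Fix $y$, and let $\ell\in\{2,3\}$ be the size of a $y$-switch. Call a stretch *$y$-good* if every sample $\pi_i$ satisfies two conditions:

- The variables $Z_{t+1},\dots,Z_{t+\ell}$ equal the insertion variables of the order that $y_i$ prescribes on $\{t+1,\dots,t+\ell\}$, viewed as a ranking of these $\ell$ candidates alone.
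- We have $Z_{t+\ell+j}\le j-1$ for $1\le j\le H$.

By Lemma 4(i), the stretches are $y$-good independently, each with probability at least $\kappa^s$. If all insertion variables are less than $H$, a good stretch makes both $\{1,\dots,t\}$ and $\{1,\dots,t+\ell\}$ common prefixes. The samples disagree on both the first and the last of the $\ell$ candidates in between. These candidates therefore form one block, which is a $y$-switch. The expected number of $y$-good stretches is at least $n^{5/6-o(1)}$. A Chernoff bound and a union bound over $y$ prove (i).

For one fixed $y$, with high probability every run of $\lceil2n^{1/6}\log n\rceil$ consecutive stretches contains a good one. Hence all blocks have size at most $n^{1/6+o(1)}$.

Condition on an ordered list of blocks with this property, and on the multiset of the $s$ orders in each block. This fixes $\sigma_0$ and $\mathsf{MED}(S)$. Reassigning the orders of one block among the samples preserves the blocks and the sum $\sum_i d(\pi,\pi_i)$. So it preserves the probability of the input. The assignments in the different blocks are thus uniform and independent.

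It follows that $d(\sigma_0,\pi_i)$ has conditional mean $\mathsf{MED}(S)/s$, and is a sum of independent terms, one in $[0,|B|^2]$ for each block $B$. Since $\sum_B|B|^4\le n^{3/2+o(1)}$, Hoeffding's inequality and a union bound over $i$ prove (ii). ◀

**Proof of Theorem 9.** The distances from any ranking to the even samples have one parity, and its distances to the odd samples have the other. For an optimal center, all distances in one of these classes are therefore at most $\mathsf{OPT}(S)-1$. Thus $\mathsf{MED}(S)\le s\,\mathsf{OPT}(S)-m(S)$, that is,
$$\mathsf{OPT}(S)\ge R:=\lceil(\mathsf{MED}(S)+m(S))/s\rceil .$$

For the converse, assume the conclusions of Lemmas 5 and 11. Set $R_i=R-1$ for the $m(S)$ samples in a smaller parity class, and $R_i=R$ for the others. Start with $\sigma=\sigma_0$ and track the slacks $v_i=R_i-d(\sigma,\pi_i)$. Initially they all have the same parity, their sum is nonnegative, and $|v_i|\le n^{0.76}+2$.

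If the slacks are odd, flip one switch of the first kind, which makes them even. For even $s$, their sum does not change. For odd $s$, it was odd and decreases by one. In either case it stays nonnegative.

Now suppose that some $v_j$ is negative. Then some $v_i$ is at least $2$. Flip two unused switches whose vectors satisfy $y+y'=2(e_i-e_j)$, where $e_i,e_j$ are unit vectors. Such vectors exist:

- For even $s$, take $(y_i,y_j)=(y'_i,y'_j)=(1,-1)$. On the other coordinates, let $y$ have sum zero and put $y'=-y$.
- For $s=2h+1$, take $(y_i,y_j)=(2,0)$ and $(y'_i,y'_j)=(0,-2)$. On the other coordinates, give $y$ exactly $h-1$ entries $2$ and $h$ entries $-2$, and put $y'=-y$.

This moves two units of slack from $i$ to $j$ and changes nothing else. After $O(sn^{0.76})=o(n^{0.8})$ steps, no slack is negative, so the supply of switches suffices. The final ranking has objective value at most $R$ and is optimal.

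Theorem 6(a), with $\rho=\pi_1$, finds $\sigma_0$ in time $n^{1+o(1)}$. The common prefixes are the sets $\pi_1[t]$ whose cut is zero in every sample. So finding the blocks, classifying them and performing the flips also takes time $n^{1+o(1)}$. ◀

## 5 Reducing to the Farthest Samples

The error and the running times in Theorem 6 grow with the number of rankings. In this section we show that few rankings matter. Let $S$ consist of $s\ge K$ samples from $M(\pi,\phi)$, and put $F(r)=\Pr_\phi[D\ge r]$. Let $r_0$ be the largest integer with $sF(r_0)\ge K/4$, and let $T$ be the list of samples with $D\ge r_0$. These objects are used only in the analysis.

▶ **Theorem 12.** *Let $K\le s\le\exp(n^{2/3})$. Fix any rule that, from $\pi$ and $T$ (including the sample indices), produces a ranking $\sigma$ with $\mathtt{Obj}(T,\sigma)\le\mathtt{Obj}(T,\pi)$. With high probability, $1\le|T|\le K$, the width of $T$ relative to $\pi$ is $O(\log n)$, and*
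$$\mathtt{Obj}(S,\sigma)=\mathtt{Obj}(T,\sigma).$$

Here is an overview. Let $u$ be the distance over which $F$ halves beyond $r_0$. The average distance from $\pi$ to $T$ exceeds $r_0$ by $\Omega(u)$, while every other sample is at distance less than $r_0$. We show that moving from $\pi$ to $\sigma$ cannot close this gap. The members of $T$ are not typical samples, so we compare them with a Mallows model of slightly larger dispersion.

For $0\le r\le\binom n2$, define
$$\theta(r)=\log\frac{F(r)}{F(r+1)}\in(0,\infty],\qquad\text{and put}\qquad\theta^*=\min\Big\{\log2,\ \tfrac12\log\tfrac1\phi\Big\}.$$
Convolutions of log-concave distributions on intervals of integers are log-concave [12]. By Lemma 4(i), the law of $D$ is therefore log-concave. Each ratio $\Pr_\phi[D=r+j]/\Pr_\phi[D=r]$ with $j\ge0$ is then nonincreasing in $r$. Summing over $j$ shows that $\theta(r)$ is nondecreasing.

▶ **Lemma 13.** *If $r\ge0$ and $F(r)\ge1/s$, then $\min\{\theta(r),\theta^*\}=O\big(\sqrt{\log(ns)/n}\big)$.*

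**Proof.** Let $\eta=\min\{\theta(r),\theta^*\}$ and $\psi(x)=\log\mathbb E_\phi[e^{xD}]$. We have $F(y)\le e^{-\eta(y-r)}$ for every $y$. For $y\ge r$ this follows from monotonicity of $\theta(\cdot)$, and for $y<r$ it is trivial. Since $D$ takes at most $n^2$ values, $e^{\psi(\eta)}\le n^2e^{\eta r}$. Markov's inequality now gives
$$s^{-2}\le F(r)^2\le e^{2\psi(\eta/2)-\eta r}\le n^2e^{2\psi(\eta/2)-\psi(\eta)}.$$
For $0\le x\le\theta^*$, the value $\psi''(x)$ is the variance of $D$ under $\Pr_{\phi e^x}$. It is $\Omega(n)$, because each $Z_b$ with $b\ge2$ takes both values $0$ and $1$ with probability $\Omega(1)$. As $\psi(0)=0$, we get $\psi(\eta)-2\psi(\eta/2)=\Omega(n\eta^2)$. The lemma follows. ◀

Write $\theta=\theta(r_0)$. The next two lemmas assume $\theta\le\theta^*$, but need no upper bound on $s$. Under this assumption,
$$q:=\phi e^{\theta}\le\sqrt\phi\qquad\text{and}\qquad K/4\le sF(r_0)\le K/2. \tag{1}$$

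▶ **Lemma 14.** *Suppose $\theta\le\theta^*$. For every event $E$ and every $x\ge0$,*
$$\Pr\nolimits_\phi[E\text{ and }D\ge r_0-x]\le n^2e^{\theta x}F(r_0)\Pr\nolimits_q[E].$$
*In particular, the law $\nu=\Pr_\phi[\,\cdot\mid D\ge r_0]$ satisfies $\nu(E)\le n^2\Pr_q[E]$.*

**Proof.** Monotonicity of $\theta(\cdot)$ gives $F(y)\le F(r_0)e^{-\theta(y-r_0)}$ on both sides of $r_0$. Hence $\mathbb E_\phi[e^{\theta D}]\le n^2F(r_0)e^{\theta r_0}$. Every ranking $X$ satisfies
$$\Pr\nolimits_\phi[X]=\Pr\nolimits_q[X]\,e^{-\theta D(X)}\,\mathbb E_\phi[e^{\theta D}].$$
Sum this identity over the rankings in $E$ with $D\ge r_0-x$. ◀

By Lemma 4(iv), we can choose an integer $W=\Theta(\log n)$ such that a sample from $M(\pi,q)$ has width at most $W/2$ relative to $\pi$, except with probability $n^{-5}$. Call a pair $a<b$ *short* if $b-a\le W$, and *long* otherwise. For a short pair, let $p_{ab}$ be its inversion probability under $\Pr_q$. For a long pair, put $p_{ab}=0$. Lemma 4(iii) gives
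$$1-2p_{ab}\ge\gamma:=\frac{1-\sqrt\phi}{1+\sqrt\phi}. \tag{2}$$

▶ **Lemma 15.** *Suppose $\theta\le\theta^*$, and let $\beta=5(\log\log n)^{-3/2}$. With high probability, $K/8\le|T|\le K$, the width of $T$ relative to $\pi$ is at most $W/2$, and every pair $a<b$ is inverted by at most a fraction $p_{ab}+\beta$ of $T$.*

**Proof.** The size bound follows from (1) and a Chernoff bound. Given their indices, the members of $T$ are independent with law $\nu$. By Lemma 14, the width bound then fails with probability at most $Kn^{-3}$. When it holds, no member of $T$ inverts a long pair, by Lemma 8(i).

Fix a short pair $a<b$. Take $\lfloor n/(W+1)\rfloor$ disjoint translates of the interval $[a,b]$, and let $Y$ be the fraction of them whose two end candidates are inverted. By Lemma 4(ii) and Hoeffding's inequality,
$$\Pr\nolimits_q[Y>p_{ab}+n^{-1/3}]\le n^{-5}.$$
Lemma 4(ii) also shows that all translates have the same inversion probability under $\nu$. Using Lemma 14, we obtain
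$$\nu(a,b\text{ are inverted})=\mathbb E_\nu[Y]\le p_{ab}+n^{-1/3}+n^{-3}.$$
By Hoeffding's inequality again, the observed fraction in $T$ exceeds its mean by more than $4(\log\log n)^{-3/2}$ with probability at most
$$\exp\big(-2\cdot(K/8)\cdot16(\log\log n)^{-3}\big)\le n^{-4}.$$
A union bound over the pairs finishes the proof. ◀

**Proof of Theorem 12.** Let $u$ be the least positive integer with $F(r_0+u)\le F(r_0)/2$. Then $F(r_0+u-1)>F(r_0)/2\ge1/s$. Monotonicity of $\theta(\cdot)$ gives
$$\theta(r_0+u-1)\ge\max\{\theta,(\log2)/u\}\qquad\text{and}\qquad(u-1)\,\theta<\log2 .$$
Apply Lemma 13 at $r_0+u-1$. Since $\log s\le n^{2/3}$, we obtain
$$\theta=O(n^{-1/6}),\qquad u=\Omega(n^{1/6}),\qquad u\theta\le1. \tag{3}$$
In particular, Lemmas 14 and 15 apply. The latter gives the claims on size and width.

*A lower bound on $\mathtt{Obj}(T,\sigma)$.* Let $J=\lceil(\log\log n)^{5/4}\rceil$. By monotonicity and (1), $sF(r_0+Ju)\le2^{-J}K=o(1)$. Also, each member of $T$ independently has $D\ge r_0+u-1$ with probability above $1/2$. Thus, with high probability,
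$$\mathtt{Obj}(T,\pi)\le r_0+Ju\qquad\text{and}\qquad\frac1{|T|}\sum_{\tau\in T}D(\tau)\ge r_0+\frac u4. \tag{4}$$
Condition on a list $T$ that satisfies (4) and the conclusions of Lemma 15. This fixes $\sigma$. Let $I$ be the set of pairs inverted by $\sigma$, and put
$$N=|I|,\qquad \mu=\sum_{(a,b)\in I}(1-2p_{ab})\ge\gamma N .$$
Every ranking $X$ satisfies
$$d(\sigma,X)=D(X)+\mu+2\sum_{(a,b)\in I}\big(p_{ab}-\mathbf 1[X\text{ inverts }(a,b)]\big). \tag{5}$$
Averaging (5) over $T$ gives
$$\mathtt{Obj}(T,\sigma)\ge r_0+u/4+\mu-2\beta N.$$
The left side is at most $\mathtt{Obj}(T,\pi)\le r_0+Ju$. Hence $(\gamma-2\beta)N\le Ju$, and so $N\le x:=2Ju/\gamma$. Since $\beta J=o(1)$, we have $2\beta N=o(u)$. Therefore
$$\mathtt{Obj}(T,\sigma)\ge r_0+\mu+u/5. \tag{6}$$

*An upper bound for the other samples.* Let $E$ be the event that the last term of (5) exceeds $u/5$. We first bound $\Pr_q[E]$. Long pairs contribute at most zero to that term. For $j\ge0$, let group $j$ consist of the short pairs $(a,b)\in I$ with $jW<a\le(j+1)W$. Its size $n_j$ is at most $W^2$, so $\sum_jn_j^2\le W^2x$.

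Under $\Pr_q$, the contribution of group $j$ has mean zero and lies in an interval of length $2n_j$. It depends only on the restriction of $X$ to $(jW,(j+2)W]$. By Lemma 4(ii), the even groups are independent, and so are the odd groups. Applying Hoeffding's inequality to each family and using (3), we get
$$\Pr\nolimits_q[E]\le2\exp\Big(-\frac{u^2}{200W^2x}\Big)=2\exp\Big(-\frac{\gamma u}{400W^2J}\Big)=n^{-\omega(1)}.$$

Now suppose a sample $X$ outside $T$ has $d(\sigma,X)>\mathtt{Obj}(T,\sigma)$. Since $D(X)<r_0$, (5) and (6) imply $X\in E$. Since $d(\sigma,X)\le D(X)+N$, (6) also implies $D(X)\ge r_0-x$. Under our conditioning, each sample outside $T$ has law $\Pr_\phi[\,\cdot\mid D<r_0]$, and $F(r_0)\le1/2$ by (1). By Lemma 14, the expected number of such samples $X$ is at most
$$2s\,n^2e^{\theta x}F(r_0)\Pr\nolimits_q[E]\le Kn^2e^{2J/\gamma}\,n^{-\omega(1)}=o(1).$$
So with high probability there is none. ◀

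## 6 Completing the Proof of Theorem 1

Part (a) is Theorem 9 when $s\ge2$. For $s=1$, we return the sample. It remains to prove (b) and (c).

**Description of the algorithm**

First choose a reference ranking $\rho$. If $s<K$, take $\rho=\pi_1$. Otherwise, merge-sort the candidates, deciding each comparison by the majority of the samples, as in [2, Appendix B]. This takes time $O(sn\log n)$. By Lemma 4(iii) and Hoeffding's inequality, it gives $\rho=\pi$ except with probability $n^2e^{-\Omega(K)}=o(1)$.

Let $T_k$ consist of the $k$ samples farthest from $\rho$, with ties broken by index. If $s\le\exp(n^{2/3})$, run Algorithm 1. Its solver is Theorem 6(b) for part (b), and Theorem 6(c) for part (c).

> **Algorithm 1** FarthestFirst.
>
> **Input:** The samples $S$ and the reference $\rho$.
>
> **Output:** A ranking.
>
> For $k=1,2,\dots,s$:
> 1. Compute the width of $T_k$ relative to $\rho$, and run the solver on $T_k$.
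> 2. Let $\sigma_k$ be the better, on $T_k$, of the solver's output and $\rho$.
> 3. If $\mathtt{Obj}(S,\sigma_k)=\mathtt{Obj}(T_k,\sigma_k)$, return $\sigma_k$.

If $s>\exp(n^{2/3})$, we search near $\rho$ instead. For $k\le K$, let $f_k$ be the largest fraction of $T_k$ that disagrees with $\rho$ on any one pair. Let $\bar d_k$ be the average distance from $\rho$ to $T_k$. Averaging over $T_k$ shows that every $\sigma$ satisfies
$$\mathtt{Obj}(S,\sigma)\ge\bar d_k+(1-2f_k)\,d(\sigma,\rho).$$
Together with the triangle inequality, this shows that every optimal center is within distance
$$\Delta=\left\lfloor\min\Big\{2\,\mathtt{Obj}(S,\rho),\ \min_{k\le K:\,f_k<1/2}\frac{\mathtt{Obj}(S,\rho)-\bar d_k}{1-2f_k}\Big\}\right\rfloor$$
of $\rho$. We enumerate the rankings within this distance through their insertion variables, and return the best. Their number is at most
$$\binom{n+\Delta}{n}\le\min\{2^{n+\Delta},(n+1)^\Delta\}.$$

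**Proof of Theorem 1(b) and (c).** Suppose first that $s\le\exp(n^{2/3})$. Since $\mathsf{OPT}(T_k)\le\mathsf{OPT}(S)$, the test in Step 3 ensures that the output's additive error on $S$ is at most the solver's error on $T_k$.

If $s<K$, the algorithm stops by $k=s$, and with high probability all widths are $O(\log n)$ by Lemma 5. If $s\ge K$, apply Theorem 12 to the rule given by Steps 1 and 2 with reference $\pi$. When $\rho=\pi$, we have $T=T_{|T|}$. So with high probability the algorithm stops at some $k\le|T|\le K$, and all widths it meets are $O(\log n)$.

In both cases, Theorem 6(b) gives error $O(\min\{s,K\}\log^2n)$ and total time $s\cdot n^{1+o(1)}$. Theorem 6(c) gives error zero and total time $s\cdot n^{1+o(1)}+n^{O(K)}$, which is at most $s^{O(1)}+n^{O(K)}$.

Now suppose $s>\exp(n^{2/3})$. The search is always exact, so it suffices to show that it examines $s^{O(1)}$ rankings with high probability. We work on the event $\rho=\pi$ and use the notation of Section 5.

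*Case $\theta\le\theta^*$.* By Lemma 15 and (2), with high probability $k=|T|$ lies in $[1,K]$ and satisfies $1-2f_k\ge\gamma/2$. Under $\Pr_q$, the variable $D$ is a sum of $n$ independent variables with uniformly exponential tails. By Bernstein's inequality, it lies within $n^{0.6}$ of its mean except with probability $n^{-\omega(1)}$. By Lemma 14, with high probability the distances of all members of $T$ lie in this same interval. Since $T$ contains the farthest sample, $\Delta=O(n^{0.6})$. Thus $(n+1)^\Delta\le s$.

*Case $\theta>\theta^*$.* Lemma 13, applied at $r_0$, gives $n=O(\log s)$. By Lemma 4(i), $\mathbb E_\phi[\phi^{-D/2}]\le(1-\sqrt\phi)^{-n}$. Markov's inequality and a union bound over the samples then give $\mathtt{Obj}(S,\pi)=O(n+\log s)$ with high probability. Hence $2^{n+\Delta}=s^{O(1)}$. ◀

**Approximation factor**

By Lemma 4(ii), the samples $\pi_1$ and $\pi_2$ disagree on the pairs $\{2a-1,2a\}$ independently, each with probability $2\phi/(1+\phi)^2$. For $s\ge2$, with high probability we therefore have $\mathsf{OPT}(S)\ge d(\pi_1,\pi_2)/2=\Omega(n)$. For $s=1$, the algorithm returns the sample itself. So Theorem 1(b) gives approximation factor $1+O(K\log^2n/n)$ for every $s$.

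▶ **Remark 16.** On worst-case inputs, additive error $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$, even for $s=4$. This follows by repeating the median-to-center construction of Biedl et al. [5]. Take a median instance $U$ with four rankings, for which computing $\mathsf{MED}(U)$ is NP-hard [5, 9]. Concatenate $4r$ disjoint copies of it, cyclically shifting the roles of the four rankings from each copy to the next. The new instance has optimum exactly $r\,\mathsf{MED}(U)$. Averaging gives the lower bound, and using the same median in every copy attains it. If $r$ is a large enough polynomial in the size of $U$, then $n^{1-\delta}<r$. A solution with this error then determines $\mathsf{MED}(U)$.

## 7 Conclusion

For Mallows inputs with fixed dispersion, a center can be found with high probability up to polylogarithmic additive error in polynomial time, from any number of samples. An optimal center can be found in almost linear time from at most $c_\phi\log n$ samples, and in quasi-polynomial time from any number.

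The main open question is whether an optimal center can be found in polynomial time when, for example, $s=n$. Theorem 12 reduces this to an instance with $\tilde O(\log n)$ rankings of logarithmic width. It would also be interesting to reach comparable accuracy when $\phi$ tends to $1$ with $n$, or when the input contains adversarial outliers.
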